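# Closing Foreign Exchange Triplets against Client Order Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral foreign exchange (FX) broker fills client orders up to a deadline at which her position must be zero. Cartea, Jaimungal and Jia (2020) derive a rule for this task under linear temporary impact and find that it is not admissible. We determine how far their result can be improved when the order flow is independent of the exchange rates.

For every non-deterministic square-integrable Lévy flow and every nondecreasing impact function $g$, a pair can be closed at finite expected cost if and only if $\int_1^\infty g(v)\,v^{-2}\,dv<\infty$. A cut version of this test covers triplets netted at fixed conversion rates.

We then let the broker know only that the centred flow is a martingale with a given bound on its variance. We assume driftless rates and a cost that is strictly convex and superlinear in the trading speed, and concave in its square. We solve the minimax problem by quadrature, and the optimal strategy is linear in inventory. For every such cost and every initial position, the worst-case cost of the rule of Cartea, Jaimungal and Jia is at most $\pi/2$ times the minimax cost. The constant $\pi/2$ is sharp.

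## 1. Introduction

An FX broker chooses the orders she sends to the market, but not the orders her clients send to her. If she must end the trading window with no position, an order that arrives shortly before the deadline has to be passed on at high speed. The cost of doing so depends on the shape of price impact and on the law of the flow, and neither is easy to estimate.

Cartea, Jaimungal and Jia (2020), henceforth CJJ, study a broker who trades a triplet of currency pairs with linear temporary impact and compound Poisson client orders. When she trusts her model of the rates, they solve her problem in closed form. With driftless rates and a terminal penalty that tends to infinity, their strategy becomes a simple rule: divide the inventory, including expected future orders, by the time left. Their Proposition 3 shows that this limit is not admissible when clients are present.

In this paper we ask whether another strategy, another impact function, or the other two pairs of the triplet can remove this obstruction, and how much cheaper than the CJJ rule a strategy can be. As in Section 3 of CJJ, the broker is risk-neutral and trusts her model of the rates, and the flow is independent of the rates.

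We first locate the obstruction exactly (Theorem 2). For every non-deterministic square-integrable Lévy flow, a pair with nondecreasing impact $g$ can be closed at finite expected cost if and only if $\int_1^\infty g(v)v^{-2}dv<\infty$. When positions are netted by currency at fixed conversion rates, the test applies to the pointwise smallest impact across each cut of the market. Netting does not rescue linear impact. There are, however, concave impacts for which the triplet can be closed although neither the direct nor the synthetic route suffices alone.

We then make the broker ambiguous about the flow. She knows only its mean, a bound on its variance, and that the centred flow is a martingale. Suppose that rates are driftless and that the cost is strictly convex and superlinear in the speed and concave in its square. This covers linear, square-root and logarithmic impact, with or without a spread. Theorem 5 gives the minimax value, an optimal strategy and a worst-case flow, for every initial position and every positive terminal penalty. Theorem 6 gives the exact value for a netted triplet with a common power impact, frozen rates and zero initial position.

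Under the assumptions of Theorem 5, **no closing strategy improves on the worst-case cost of the CJJ rule by more than a factor $\pi/2$, and this constant is sharp** (Theorem 7). The CJJ rule uses neither the impact function nor the variance of the flow, while its competitors may use both.

For quadratic cost, Bank, Soner and Voß (2017) characterize the random terminal positions that can be reached at finite cost. The linear-impact case of our test for one pair follows from their condition. Biagini and Žitković (2024) study related representations of random variables as time integrals, and Dolinsky, Gottesman and Gurel-Gurevich (2020) treat power costs with a Brownian target constraint. Hedging of client flow with a known law is studied by Nutz, Webster and Zhao (2023) for quadratic costs, and by Barzykin, Bergault and Guéant (2023) for more general costs.

Ambiguity described by two moments goes back to Scarf (1958), and Xin and Goldberg (2022) solve a robust inventory problem with martingale demand. Our lower bound uses the standard martingale duality for convex frictions, see Guasoni and Rásonyi (2015). We apply it to a martingale with deterministic absolute value, a construction found in Protter and Sharpe (1979) and Émery (1989). To our knowledge the general integral test, the minimax solutions and the constant $\pi/2$ are new.

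Section 2 sets up the model and Section 3 gives the integral test. Section 4 solves the problem with ambiguous flow, Section 5 evaluates the CJJ rule, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Model Setup

### 2.1. Exchange rates and temporary impact

The broker trades a finite set of pairs, indexed by $k$, over $[0,T]$. In the triplet, the pairs $x,y,z$ are $(2,1)$, $(3,1)$, $(2,3)$, with mid-exchange rates $X$, $Y$, $Z=X/Y$. Let $S^k$ be the price in currency 1 of the base currency of pair $k$, so that $S^x=S^z=X$ and $S^y=Y$. Each $S^k$ is a geometric Brownian motion.

When she sells pair $k$ at speed $v$, the rate moves against her by the fraction $g_k(|v|)$, where $g_k:[0,\infty)\to[0,\infty)$ is nondecreasing. Her cost per unit of time is $S^k_tf_k(v)$, with
$$f_k(v)=|v|\,g_k(|v|).$$
CJJ take $g_k(v)=a_kv$.

### 2.2. Order flow and inventory

The position is the $\mathbb R^d$-valued process
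$$Q_t=q+L_t-\int_0^t\sum_k e_k\,\nu^k_s\,ds .$$
The centred client flow $L$ is a càdlàg square-integrable martingale with $L_0=0$, independent of the rates. The vector $q$ is the initial inventory plus the expected net client volume over $[0,T]$. The vectors $e_k$ span $\mathbb R^d$ and specify the accounting. Two choices are of interest.

* *Pair by pair.* The $e_k$ are the unit vectors of $\mathbb R^3$. This is the model of CJJ.
* *Netted.* Here $e_x=(1,0)$, $e_y=(0,1)$, $e_z=(1,-Z_0)$. The broker tracks currencies 2 and 3 and books the cross at its initial rate.

A *strategy* $\nu$ is progressively measurable in the filtration of the rates and the flow, with $\int_0^T|\nu_t|dt<\infty$ almost surely. It is *closing* if $Q_T=0$ almost surely. Its expected cost is
$$C(\nu,L)=\mathbb E\int_0^T\sum_kS^k_t\,f_k(\nu^k_t)\,dt\in[0,\infty].$$

With pair-by-pair accounting and driftless rates,
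$$\mathbb E\Big[\int_0^TS^k_t\nu^k_t\,dt+S^k_TQ^k_T\Big]=S_0^kq^k$$
whenever $\mathbb E\int_0^T S^k_t|\nu^k_t|dt<\infty$. Payments from clients do not depend on $\nu$. Maximizing expected wealth, as CJJ do, therefore amounts to minimizing $C$ plus any terminal penalty. In our notation the *CJJ rule* in each pair is
$$\nu^0_t=\frac{Q_t}{T-t}=\frac qT+\int_0^t\frac{dL_s}{T-s}.\tag{1}$$

## 3. Closing at Finite Cost

In this section $L$ is a Lévy process, and the rates may have any constant drifts. The first result says that the volume that must be traded in excess of speed $v$ is of order $1/v$, whatever the Lévy flow.

**Proposition 1.** *Let $L$ be a centred real Lévy process in a filtration $(\mathcal G_t)$, with $\mathbb EL_t^2=\delta t$ and $0<\delta<\infty$.*

*(i) There are $c_0,v_0>0$, depending only on $T$ and the law of $L$, such that every progressively measurable $w$ with $\int_0^Tw_tdt=q+L_T$ satisfies*
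$$\mathbb E\Big[\int_0^T(|w_t|-v)^+dt\,\Big|\,\mathcal G_0\Big]\ge \frac{c_0}v,\qquad v\ge v_0 .$$

*(ii) The process $w_t=\int_0^t(T-s)^{-1}dL_s$ satisfies $\mathbb E\int_0^T(|w_t|-v)^+dt\le8\delta/v$ for all $v>0$.*

For a proof see Appendix A.

A nonzero $\theta\in\mathbb R^d$ defines a cut, namely the set of pairs that change the exposure $\theta\cdot Q$. Put
$$g_\theta(v)=\min\{g_k(v):\theta\cdot e_k\ne0\}.$$

**Theorem 2.** *Let $L$ be a centred square-integrable Lévy process with covariance $\Lambda t$. A closing strategy with finite expected cost exists if and only if*
$$\int_1^\infty\frac{g_\theta(v)}{v^2}\,dv<\infty\qquad\text{for every }\theta\text{ with }\theta^\intercal\Lambda\theta>0.\tag{2}$$

For a proof see Appendix B.

The theorem needs no convexity or continuity of the costs. For one pair, the impact $v/\log^\beta(e+v)$, with $0\le\beta\le2$, passes the test exactly when $\beta>1$. If every impact is linear with positive slope and $\Lambda\ne0$, every closing strategy has infinite expected cost under either accounting.

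**Example (both routes are needed).** Take the netted triplet with client flow in pair $z$ only. Condition (2) says that $\min(g_z,g_x)$ and $\min(g_z,g_y)$ pass the test. Define
$$r_1=1,\qquad r_{j+1}=r_je^{r_j},\qquad \phi_j(v)=\min(v/r_j,\;r_{j+1}),$$
and consider the concave impacts
$$g_z=\sum_{j\text{ odd}}\phi_j,\qquad g_x=g_y=\sum_{j\text{ even}}\phi_j .$$
The integral of $\phi_j(v)v^{-2}$ over $[r_j^2,r_jr_{j+1}]$ equals one, so each impact fails the test. Trading only $z$, or only $x$ and $y$, has infinite expected cost.

On the other hand, $r_{i+1}\ge er_i$ gives $\sum_{i\ne j}\phi_i(v)\le4\sqrt v$ for $v\in[r_j^2,r_{j+1}^2]$. Hence $\min(g_z,g_x)\le4\sqrt v$ on $[1,\infty)$, and the triplet can be closed at finite expected cost.

## 4. Ambiguity Aversion on the Order Flow

### 4.1. Performance criterion

Until Section 4.4 the rates are driftless and the accounting is pair by pair. We treat one pair, drop its index, and set $S_0=1$. The value for the triplet is the sum of the three values weighted by $S_0^k$, because the worst-case flows below can be chosen independently across pairs.

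Fix $\delta>0$. The broker regards as possible every flow in the class $\mathcal L(\delta)$ of martingales as in Section 2.2 with
$$\mathbb E(L_t-L_s)^2\le\delta\,(t-s),\qquad s\le t .$$
For a terminal penalty $\alpha\in(0,\infty)$ her cost is
$$C_\alpha(\nu,L)=\mathbb E\Big[\int_0^TS_tf(\nu_t)\,dt+\alpha S_TQ_T^2\Big].$$
For $\alpha=\infty$ she must use a closing strategy, and $C_\infty=C$.

Changing measure with density $S_T$ removes $S$ from the cost. It preserves the law of $L$ and its independence from the rates. We make this change and keep the symbol $\mathbb E$.

**Assumption 1.** The cost $f$ is strictly convex, $f(v)/v\to\infty$ as $v\to\infty$, and $w\mapsto f(\sqrt w)$ is concave on $[0,\infty)$.

The impacts $g(v)=s+av^\beta$ and $g(v)=s+a\log(1+v)$ qualify for $s\ge0$, $a>0$ and $0<\beta\le1$. Define
$$h(m)=\sup_v\{mv-f(v)\},\qquad \Psi(n)=h(\sqrt n).$$

Under Assumption 1, $f$ is differentiable on $(0,\infty)$ and $f'(v)/v$ is nonincreasing. The function $h$ is $C^1$. On $[0,\infty)$ its derivative is the inverse of $f'$, extended by zero on $[0,f'(0+)]$. Hence $h'(m)/m$ is nondecreasing. It follows that $\Psi$ is convex, $C^1$ and nondecreasing, vanishes at zero, and grows at least linearly at infinity.

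### 4.2. A lower bound

The Riccati equation of the linear model is replaced by the system
$$\dot n=4\delta P^2,\qquad \dot P=4P^2\,\Psi'(n),\qquad n_0\ge0,\quad P_0>0.\tag{3}$$
The quantity $c=\delta P_t-\Psi(n_t)$ is constant, so (3) is solved by the quadrature
$$t=\frac\delta4\int_{n_0}^{n_t}\frac{dn}{(c+\Psi(n))^2}.\tag{4}$$
Every solution explodes in finite time. We write $P_T=\infty$ when the explosion time is exactly $T$.

**Proposition 3.** *Let Assumption 1 hold. For each $q\in\mathbb R$ and $\alpha\in(0,\infty]$, exactly one solution of (3) satisfies*
$$n_0=4q^2P_0^2,\qquad P_T=\alpha.\tag{5}$$
*Also, for each prescribed $n_0\ge0$, exactly one solution satisfies $P_T=\infty$.*

For a proof see Appendix C.

We now construct the flow that gives the lower bound. Let $P$ be positive and continuous on $[0,T)$, let $\dot n=4\delta P^2$ with $n_0\ge0$, and put $m_t=\sqrt{n_t}$.

Let $\varepsilon$ be a Markov chain on $\{-1,1\}$, independent of the rates, that changes sign at rate $\dot m_t/(2m_t)$. If $n_0>0$, start it from a fixed sign with $q\varepsilon_0=|q|$. If $n_0=0$, run it on $(0,T)$ with uniform marginals. Then $\mathbb E[\varepsilon_t\mid\varepsilon_s]=\varepsilon_sm_s/m_t$, so
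$$N_t=m_t\varepsilon_t,\qquad L^*_t=\int_0^t\frac{dN_s}{2P_s}\tag{6}$$
are martingales. Since $N_t^2=n_t$,
$$\mathbb E(L^*_t-L^*_s)^2=\int_s^t\frac{\dot n_u}{4P_u^2}\,du=\delta(t-s).$$
Thus $L^*$ extends to time $T$ and belongs to $\mathcal L(\delta)$. We call it the *reversing flow* of $(n,P)$. It does not react to the broker's trades.

**Proposition 4.** *Let Assumption 1 hold, and let $(n,P)$ be any solution of (3) with $P_T=\alpha\in(0,\infty]$. Against its reversing flow, every strategy (closing, if $\alpha=\infty$) satisfies*
$$C_\alpha(\nu,L^*)\ \ge\ |q|\sqrt{n_0}+cT+\delta\int_0^TP_t\,dt-\frac{n_T}{4\alpha}.\tag{7}$$
*The last term is omitted when $\alpha=\infty$, and the right-hand side may then be infinite.*

*Proof.* We may assume that the cost is finite, so that $\mathbb E\int_0^T|\nu_t|dt<\infty$. Take $s=T$ if $\alpha<\infty$, and $s<T$ otherwise. The martingale $N_{\cdot\wedge s}$ is bounded, and
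$$f(\nu_t)\ge\nu_tN_{t\wedge s}-\Psi(n_{t\wedge s}).$$
By the martingale property and (6),
$$\mathbb E\Big[\int_0^T\nu_tN_{t\wedge s}\,dt+N_sQ_T\Big]=\mathbb E\big[N_s(q+L_T^*)\big]=|q|\sqrt{n_0}+2\delta\int_0^sP_t\,dt .$$
Substituting $\Psi(n_t)=\delta P_t-c$ gives
$$\mathbb E\Big[\int_0^Tf(\nu_t)\,dt+N_sQ_T\Big]\ge|q|\sqrt{n_0}+cT+\delta\int_0^sP_t\,dt-\delta(T-s)P_s.\tag{8}$$

If $\alpha<\infty$, conclude with $\alpha Q_T^2\ge N_TQ_T-n_T/(4\alpha)$.

If $\alpha=\infty$, then $Q_T=0$ and we let $s\uparrow T$. When $\int_0^TP_tdt<\infty$, we have $(T-s)P_s\le\int_s^TP_tdt\to0$. Otherwise it suffices that $(T-s)P_s$ stays bounded. This follows from
$$1/P_s=\int_s^T4\Psi'(n_t)\,dt\ge4\Psi'(n_s)(T-s).\qquad\square$$

### 4.3. Value and optimal trading

**Theorem 5.** *Let the rates be driftless, let Assumption 1 hold, and fix $q\in\mathbb R$ and $\alpha\in(0,\infty]$. Let $(n,P)$ solve (3) and (5), and let $W$ be the right-hand side of (7). The rule*
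$$\nu^*_t=\frac{\dot P_t}{P_t}\,Q_t\tag{9}$$
*and the reversing flow form a saddle point:*
$$C_\alpha(\nu^*,L)\le W\le C_\alpha(\nu,L^*)$$
*for all $L\in\mathcal L(\delta)$ and all strategies $\nu$ (closing, if $\alpha=\infty$). If $\alpha=\infty$, the rule (9) is closing for every $L\in\mathcal L(\delta)$. In particular, for $q=0$ and $\alpha=\infty$,*
$$W=\min_{c>0}\Big\{cT+\frac\delta2\int_0^\infty\frac{m\,dm}{c+h(m)}\Big\}.\tag{10}$$

*Proof.* The second inequality is Proposition 4. For the first, (9) gives $P_tQ_t=P_0q+\int_0^tP_s\,dL_s$. Hence
$$\mathbb EQ_t^2\le\frac{n_t}{4P_t^2},\qquad \mathbb E(\nu^*_t)^2\le v_t^2,\qquad\text{where } v_t=\frac{\sqrt{n_t}\,\dot P_t}{2P_t^2}=h'(\sqrt{n_t}).$$
The function $f(\sqrt{\cdot})$ is increasing and concave, so $\mathbb Ef(\nu^*_t)\le f(v_t)$. By Fenchel's equality and (3),
$$f(v_t)=2n_t\Psi'(n_t)-\Psi(n_t)=c+\delta P_t-\frac d{dt}\,\frac{n_t}{2P_t}.\tag{11}$$
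Note that $n_0/(2P_0)=|q|\sqrt{n_0}$. If $\alpha<\infty$, integrate (11) and add $\alpha\mathbb EQ_T^2\le n_T/(4\alpha)$ to obtain $W$. If $\alpha=\infty$, integrate up to $s<T$, discard the term $-n_s/(2P_s)$, and let $s\uparrow T$.

For $\alpha=\infty$ we must also check that the rule closes. Since $\Psi$ grows at least linearly, $n_t/P_t$ is bounded. Therefore $\int_0^Tv_tdt<\infty$ and $\mathbb EQ_t^2\to0$. As $L$ is continuous in mean square, $Q_T=0$.

Finally, let $q=0$ and $\alpha=\infty$. By (4), $W$ is the expression in braces in (10), evaluated at the constant $c$ of the solution. If it is finite, it is convex in $c$, and (4) at $t=T$ is its first-order condition. If it is infinite, it is infinite for every $c>0$. $\square$

For $f(v)=av^2$ we have $\dot P=P^2/a$, and (9) is the driftless case of Theorem 2 in CJJ. Theorem 5 shows that linear feedback remains minimax optimal for every cost in Assumption 1. In particular, a spread creates no inventory band in which the broker stops trading. She waits until the deterministic time at which $\sqrt{n_t}$ exceeds $f'(0+)$, and then trades in proportion to her position.

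At the saddle point, $Q_t=\pm\rho_t$ with $\rho_t=\sqrt{n_t}/(2P_t)$. Clients steadily add to the broker's position, and at rate $\delta/(4\rho_t^2)$ a single order reverses it.

**Power impact.** Let $f(v)=a|v|^p$ with $1<p<2$, and take $q=0$ and $\alpha=\infty$. Then $h(m)=(p-1)a\,(|m|/(ap))^{p/(p-1)}$. Apply $\int_0^\infty(1+u^{1/\vartheta})^{-1}du=\pi\vartheta/\sin(\pi\vartheta)$ with $\vartheta=2(p-1)/p$, and minimize in (10). The result is
$$W=a\,K_p\,\delta^{p/2}\,T^{1-p/2},\qquad K_p=\frac{2}{(2-p)(p-1)^{p-1}}\left(\frac{\pi(p-1)(2-p)}{2\,|\sin(2\pi/p)|}\right)^{p/2}.\tag{12}$$
We have $K_p\to1$ as $p\downarrow1$, and $K_p\sim2/(2-p)$ as $p\uparrow2$.

Equation (4) also gives $(T-t)\dot P_t/P_t\to p/2$ as $t\uparrow T$. With square-root impact, the broker ends the window trading a given inventory at three quarters of the speed in (1).

### 4.4. Netting across the triplet

In this subsection the vectors $e_k$ are general and the rates are frozen at their initial values. We absorb the rates into the costs $f_k(v)=a_k|v|^p$, where $a_k>0$ and $1<p<2$. The cheapest way to reduce the position at velocity $u$ costs $\|u\|^p$ per unit of time, where
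$$\|u\|=\min\Big\{\Big(\sum_ka_k|\nu^k|^p\Big)^{1/p}:\ \sum_ke_k\nu^k=u\Big\}.$$

For a nonzero positive semidefinite matrix $\Lambda$, let $\mathcal L(\Lambda)$ consist of the martingale flows with $\operatorname{Cov}(L_t-L_s)\preceq\Lambda(t-s)$. Put
$$D=\sup\{\mathbb E\|\xi\|^2:\ \mathbb E\,\xi\xi^\intercal\preceq\Lambda\},$$
where $\xi$ ranges over random vectors in $\mathbb R^d$. In the language of Banach spaces, $\sqrt D$ is the 2-summing norm of $\Lambda^{1/2}$ as a map from Euclidean space to $(\mathbb R^d,\|\cdot\|)$.

**Theorem 6.** *In this setting, with $q=0$, the minimax cost of closing against $\mathcal L(\Lambda)$ is*
$$K_p\,D^{p/2}\,T^{1-p/2}.$$
*It is attained by the cheapest routing of $u_t=(\dot P_t/P_t)Q_t$, where $P$ solves the scalar problem with $f=|\cdot|^p$, $\delta=1$, $q=0$ and $\alpha=\infty$. One flow in $\mathcal L(\Lambda)$ forces at least this cost on every closing strategy.*

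For a proof see Appendix D.

The schedule depends only on $p$ and $T$. The liquidity of the pairs affects the strategy only through the routing. For example, if clients trade only pair $z$, netting replaces $a_z$ in (12) by
$$\|e_z\|^p=\Big(a_z^{-1/(p-1)}+(a_x+a_yZ_0^p)^{-1/(p-1)}\Big)^{-(p-1)}.$$

## 5. Performance of the CJJ Rule

We return to one pair, with driftless rates and $\alpha=\infty$. Under Assumption 1 the worst-case cost of the rule (1) is
$$W^0:=\sup_{L\in\mathcal L(\delta)}C(\nu^0,L)=\int_0^Tf\left(\sqrt{\frac{q^2}{T^2}+\frac{\delta\,t}{T(T-t)}}\right)dt.\tag{13}$$
Jensen's inequality gives the upper bound. Equality holds for the reversing flow with $P_t=1/(T-t)$ and $n_0=4q^2/T^2$, because then $\nu^0=N/2$ has deterministic absolute value.

**Theorem 7.** *Let the rates be driftless, let Assumption 1 hold, and let $\alpha=\infty$. For all $q\in\mathbb R$, $\delta>0$ and $T>0$,*
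$$W\le W^0\le\frac\pi2\,W .$$
*The constant $\pi/2$ cannot be lowered. Both costs are finite if and only if $\int_1^\infty g(v)v^{-2}dv<\infty$.*

For a proof see Appendix E.

For $f=|\cdot|^p$, $q=0$ and $\delta=T=1$, formula (13) is a beta integral and gives
$$W^0=\frac{\pi p/2}{\sin(\pi p/2)}.\tag{14}$$
The table evaluates (12) and (14).

| Impact exponent $p-1$ | Minimax cost $W$ | CJJ rule $W^0$ | Ratio |
|---|---|---|---|
| $\downarrow0$ | 1 | $\pi/2$ | 1.571 |
| 1/10 | 1.338 | 1.749 | 1.308 |
| 1/3 | 2.145 | 2.418 | 1.127 |
| 1/2 | 3.126 | 3.332 | 1.066 |
| $\uparrow1$ | $\infty$ | $\infty$ | $\to1$ |

## 6. Conclusions

The inadmissibility found by CJJ is a property of linear impact. No strategy and no netting at fixed rates avoids it, and one integral test decides the matter for all square-integrable Lévy flows.

With driftless rates and costs as in Assumption 1, ambiguity about the flow leads to a problem that is solved by quadrature. Its solution shows that the worst-case cost of the CJJ rule can be improved by at most a factor $\pi/2$.

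We have not combined ambiguity about the flow with ambiguity about the drift of the rates. We also leave open the exact value of the netted triplet with a nonzero initial position.

## Appendix A. Proof of Proposition 1

(i) Fix $\tau\le T$ and put $\phi(u)=(|u|-v\tau)^+$. Write $\int_{T-\tau}^Tw_tdt=\zeta+\Delta$, where $\zeta$ is $\mathcal G_{T-\tau}$-measurable and $\Delta=L_T-L_{T-\tau}$. Then
$$\int_0^T(|w_t|-v)^+dt\ge\phi(\zeta+\Delta).$$
Let $\tilde L=(L-L')/2$, where $L'$ is an independent copy of $L$. Since $\phi$ is even and convex, $\mathbb E\phi(u+\Delta)\ge\mathbb E\phi(\tilde L_\tau)$ for every real $u$. It remains to bound $\mathbb E\phi(\tilde L_\tau)$ from below. By Jensen's inequality we may discard any independent centred component of $\tilde L$.

If $\tilde L$ has a Gaussian component with volatility $\sigma>0$, keep only that component and take $\tau=v^{-2}$. This gives $v^{-1}\mathbb E(\sigma|\xi|-1)^+$, with $\xi$ standard normal.

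Otherwise, for some $r>0$, the jumps of $\tilde L$ of absolute size at least $2r$ arrive at a rate $\lambda>0$. Keep only this symmetric compound Poisson component and take $\tau=r/v$. The event of exactly one jump contributes at least $r\lambda\tau e^{-\lambda\tau}\ge\lambda r^2e^{-\lambda T}/v$.

(ii) Let $\Pi$ be the Lévy measure and $\tau=T-t$. Write $w=A+R$, where $A$ is the compensated contribution of the jumps $r$ at times $s$ with $|r|>v(T-s)$. Then
$$\int_0^T\mathbb E|A_t|\,dt\le2\int_0^T\!\!\int_\tau^T\!\!\int_{|r|>vu}\frac{|r|}u\,\Pi(dr)\,du\,d\tau\le\frac{2\delta}v .$$
The remainder satisfies $\mathbb ER_t^2\le\delta/\tau$ and $\mathbb ER_t^4\le3\delta^2/\tau^2+\kappa(\tau)$, where its fourth cumulant obeys
$$\kappa(\tau)=\int_\tau^T\!\!\int_{|r|\le vu}\frac{r^4}{u^4}\,\Pi(dr)\,du,\qquad\int_0^T\kappa(\tau)\,d\tau\le\frac{\delta v^2}2 .$$
Bound $(|R_t|-v)^+$ by $|R_t|$ for $\tau\le\delta/v^2$, and by $R_t^4/v^3$ otherwise. The total is at most $(2+2+3+\tfrac12)\,\delta/v$. $\square$

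## Appendix B. Proof of Theorem 2

For nondecreasing $g\ge0$, the three quantities
$$\int_1^\infty g(v)v^{-2}dv,\qquad\sum_{j\ge1}2^{-j}g(2^j),\qquad\sum_{j\ge1}2^{-j}\big(g(2^j)-g(2^{j-1})\big)$$
are finite together. Finiteness is unaffected by rescaling the argument of $g$. For all $w\ge0$,
$$\sum_{j\ge1}\big(g(2^j)-g(2^{j-1})\big)(w-2^j)^+\le w\,g(w)\le2g(2)+2\sum_{j\ge1}g(2^{j+1})(w-2^{j-1})^+.\tag{15}$$

*Necessity.* Let $\nu$ be closing and let $\theta^\intercal\Lambda\theta>0$. Normalize $\theta$ so that $\sum_k|\theta\cdot e_k|=1$, and put $w=\sum_k(\theta\cdot e_k)\nu^k$. Then $\int_0^Tw_tdt=\theta\cdot(q+L_T)$. At each time some pair in the cut has $|\nu^k|\ge|w|$, so
$$\sum_kf_k(\nu^k)\ge|w|\,g_\theta(|w|).$$
Add the whole path of the rates to the initial $\sigma$-field $\mathcal G_0$. By independence, $\theta\cdot L$ remains a Lévy process. The variable $\min_{k,t}S^k_t$ is positive and $\mathcal G_0$-measurable. Proposition 1(i) and the left inequality in (15) show that finite cost implies (2).

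*Sufficiency.* The case $\Lambda=0$ is trivial. Otherwise let $G$ be the maximum of the finitely many distinct functions $g_\theta$ in (2). It is nondecreasing and passes the test.

For every $v$, the span of $\{e_k:g_k(v)\le G(v)\}$ contains the range of $\Lambda$. If it did not, some $\theta$ would be orthogonal to these vectors and satisfy $\theta^\intercal\Lambda\theta>0$. That would give $g_\theta(v)>G(v)$, a contradiction.

Put $u_t=\int_0^t(T-s)^{-1}dL_s$, which lies in the range of $\Lambda$. We have $\mathbb E|u_t|^2\le\operatorname{tr}\Lambda/(T-t)$ and $L_t-\int_0^tu_sds=(T-t)u_t$. Hence $u$ is integrable and $\int_0^Tu_tdt=L_T$.

Choose constant speeds $\bar\nu$ with $\sum_ke_k\bar\nu^k=q/T$. Let $M$ bound both $|\bar\nu|$ and the norms of the pseudoinverses of all matrices whose columns form a subset of the $e_k$. Set $V_t=M(1+|u_t|)$. Route $u_t$ by the pseudoinverse through the pairs with $g_k(V_t)\le G(V_t)$, and add $\bar\nu$. The resulting strategy is closing and independent of the rates, and
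$$f_k(\nu^k_t)\le V_t\,G(V_t)+f_k(\bar\nu^k).$$
For some constant $M'$, we have $V_tG(V_t)\le M'+M'\sum_i|u^i_t|\,G(M'|u_t^i|)$. By Proposition 1(ii) and the right inequality in (15), this has a finite expected time integral. Finally, $\mathbb ES^k_t$ is bounded on $[0,T]$. $\square$

## Appendix C. Proof of Proposition 3

Write $b=P_0$, and let $n_0$ be either $4q^2b^2$ or a fixed number. As a function of $u=n-n_0$, the solution has
$$P_b(u)=b+\frac{\Psi(n_0+u)-\Psi(n_0)}\delta,\qquad t_b(u)=\int_0^u\frac{dr}{4\delta P_b(r)^2}.$$
By convexity of $\Psi$, the quantity $P_b(u)$ is strictly increasing in $b$, and $P_b(u)\ge b+\Psi(u)/\delta$. The explosion time $t_b(\infty)$ is therefore finite, continuous and strictly decreasing in $b$, and it tends to zero as $b\to\infty$.

Since $\Psi$ is locally Lipschitz, $t_b(u)\to\infty$ as $b\downarrow0$ for every $u>0$. Thus exactly one value $b_\infty$ gives explosion at time $T$.

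For $b<b_\infty$, the solution $u(b)$ of $t_b(u)=T$ is continuous and increases from $0$ to $\infty$. Hence $P_T=P_b(u(b))$ is continuous and strictly increasing from $0$ to $\infty$. It takes each finite value $\alpha>0$ exactly once. $\square$

## Appendix D. Proof of Theorem 6

Let $n$, $P$, $h$, $m=\sqrt n$ and $v=h'(m)$ belong to the scalar problem in the statement.

*Upper bound.* As in Theorem 5, the rule closes and $\mathbb E\,u_tu_t^\intercal\preceq v_t^2\Lambda$. Hence $\mathbb E\|u_t\|^p\le D^{p/2}v_t^p$. By (11) and (12), $\int_0^Tv_t^pdt\le K_pT^{1-p/2}$.

*Lower bound.* Weight the law of $\xi$ by $\|\xi\|^2$ and project it onto the unit sphere of $\|\cdot\|$. This shows that $D$ is the largest mass of a measure on that sphere whose second-moment matrix is at most $\Lambda$. The maximum is attained by compactness. Rescaling and symmetrizing gives a symmetric probability law $\mu$ on $\{\|u\|=\sqrt D\}$ with $\int uu^\intercal d\mu\preceq\Lambda$.

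Let $\Theta$ be the process on $(0,T)$ with marginals $\mu$ that is redrawn independently from $\mu$ at rate $\dot m_t/m_t$. The probability of no redraw in $(s,t]$ is $m_s/m_t$. Therefore $m_t\phi(\Theta_t)$ is a martingale for every bounded odd measurable $\phi$.

Choose an odd measurable map $J$ such that $J(u)$ has dual norm one and $J(u)\cdot u=\|u\|$. Define the martingales
$$N_t=m_t\Theta_t,\qquad U_t=D^{(p-1)/2}\,m_t\,J(\Theta_t),\qquad L^*_t=\int_0^t\frac{dN_s}{2P_s}.$$
Since $\mathbb EN_tN_t^\intercal=n_t\int uu^\intercal d\mu$ and $\dot n=4P^2$, the flow $L^*$ belongs to $\mathcal L(\Lambda)$.

The function $h$ is homogeneous of degree $p/(p-1)$, so
$$\|u\|^p\ge U_t\cdot u-D^{p/2}h(m_t)\qquad\text{for all }u .$$
Moreover $U_t\cdot N_t=D^{p/2}n_t$, which gives $\mathbb E[U_s\cdot L_T^*]=2D^{p/2}\int_0^sP_tdt$. Repeat the derivation of (8) with $U_{t\wedge s}$ in place of $N_{t\wedge s}$. Every closing strategy then costs at least $D^{p/2}$ times the right-hand side of (8). Letting $s\uparrow T$ completes the proof. $\square$

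## Appendix E. Proof of Theorem 7

The inequality $W\le W^0$ follows from Theorem 5. Sharpness follows from (12) and (14) as $p\downarrow1$. A change of variable in (13) shows that $W^0<\infty$ if and only if $\int_1^\infty f(v)v^{-3}dv<\infty$. It remains to prove $W^0\le\frac\pi2W$.

**Step 1: normalization.** Assumption 1 is preserved by changes in the units of time, inventory and cash. We may therefore take
$$\delta=T=1,\qquad q\ge0,\qquad f'(\ell)=1,\qquad\text{where }\ell=\sqrt{1+q^2}.$$
Then $h'(1)=\ell$. Put $w_t=\sqrt{t/(1-t)}$ and
$$B(v)=\int_0^1\Big(\sqrt{q^2+w_t^2}-v\Big)^+dt,\qquad v\ge0 .$$
The function $B$ is convex, with $-B'(v)=1/(1+(v^2-q^2)^+)$. Since $f(v)=\int_0^\infty(v-h'(m))^+dm$ for $v\ge0$,
$$W^0=\int_0^\infty B(h'(m))\,dm.\tag{16}$$

We need two bounds on $B$. First, $\int_0^1w_tdt=\int_0^1w_t^{-1}dt=\pi/2$, and
$$\sqrt{q^2+w^2}\le\frac{q^2+w^2}{2\ell w}+\frac{\ell w}2 .$$
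Integrating gives
$$B(0)\le\frac\pi2\,\ell.\tag{17}$$
Second, $w\mapsto\sqrt{q^2+w^2}$ is increasing and 1-Lipschitz on $[0,\infty)$. So for $w\ge1$,
$$B\big(\sqrt{q^2+w^2}\big)\le\int_0^1(w_t-w)^+dt=\arctan\frac1w\le\frac{\pi/2}{1+w}.\tag{18}$$
For the last inequality, note that $\frac\pi2\frac r{1+r}-\arctan r$ vanishes at $r=0$ and $r=1$, and its derivative on $[0,1]$ changes sign once, from positive to negative.

**Step 2: a lower bound for $W$.** Let $m_0=q/\ell$. By Proposition 3, there is a solution of (3) with $n_0=m_0^2$ and $P_1=\infty$. Let $c$ be its constant. The minimax rule costs at most $W$ against the reversing flow of this solution. Proposition 4 and (4) therefore give
$$W\ge qm_0+c+\int_{m_0}^\infty\frac{m\,dm}{2(c+h(m))}.$$

Let $\bar h$ be the average of $\Psi$ over $[m_0^2,1]$, an interval of length $\ell^{-2}$. Put $\eta=2(c+\bar h)>0$. By Jensen's inequality in the variable $n=m^2$, the integral over $[m_0,1]$ is at least $1/(2\ell^2\eta)$. Substituting $c=\eta/2-\bar h$ yields
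$$W\ge(\ell-\bar h)+\frac{(\eta-1/\ell)^2}{2\eta}+\int_1^\infty\frac{m\,dm}{2(c+h(m))}.\tag{19}$$
We compare (16) with (19) separately on $[1,\infty)$ and on $[0,1]$.

**Step 3: the range $m\ge1$.** Put $v=h'(m)$ and $w=\sqrt{v^2-q^2}$. Since $h'(m)/m$ is nondecreasing, $v\ge\ell m$. Hence $w\ge1$ and $m_0/m\ge q/v$. Using $\bar h\ge h(m_0)$ and the convexity of $\Psi$,
$$\frac{2(h(m)-\bar h)}m\le v\Big(1-\frac{m_0^2}{m^2}\Big)\le\frac{w^2}v\le w .$$
Together with (18), this gives
$$\frac2\pi B(v)-\frac m{2(c+h(m))}\le\frac1{1+w}-\frac1{\eta/m+w}\le\Big(1-\frac m\eta\Big)^+ .$$
The last expression integrates over $[1,\infty)$ to $((\eta-1)^+)^2/(2\eta)$. Since $\ell\ge1$,
$$\frac2\pi\int_1^\infty B(h'(m))\,dm\le\frac{(\eta-1/\ell)^2}{2\eta}+\int_1^\infty\frac{m\,dm}{2(c+h(m))}.\tag{20}$$

**Step 4: the range $m\le1$.** We show that
$$\int_0^1B(h'(m))\,dm+\frac\pi2\,\bar h\le\frac\pi2\,\ell.\tag{21}$$
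By Fubini's theorem,
$$\bar h=\int_0^1h'(m)\,\omega(m)\,dm,\qquad\omega(m)=\min\{1,\ \ell^2(1-m^2)\}.$$
Write $h'(m)=\ell m\,u(m)$, where $u$ is nondecreasing with values in $[0,1]$. By convexity of $B$, the left-hand side of (21) is at most
$$B(0)+\int_0^1u(m)\,\psi(m)\,dm,\qquad\psi(m)=B(\ell m)-B(0)+\frac\pi2\,\ell m\,\omega(m).$$

The formula for $B'$ gives
$$\frac{\psi(m)}{\ell m}=\frac\pi2\,\omega(m)-\int_0^1\frac{dr}{1+(\ell^2m^2r^2-q^2)^+}.$$
The right-hand side equals $\pi/2-1$ on $[0,m_0]$ and is negative at $m=1$. On $[m_0,1]$ its derivative with respect to $m^2$ is at most $-\frac\pi2\ell^2+\frac13\ell^2<0$. Thus $\psi$ changes sign once, from positive to negative, at some point $m_*$.

Since $u$ is nondecreasing,
$$\int_0^1u\psi\,dm\le u(m_*)\int_0^1\psi\,dm\le\max\Big\{0,\int_0^1\psi\,dm\Big\}.$$
In view of (17), it suffices to prove $B(0)+\int_0^1\psi\,dm\le\frac\pi2\ell$. Direct integration gives
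$$\int_0^1B(\ell m)\,dm=B(\ell)+\frac{q^2+\log2}{2\ell},\qquad\int_0^1m\,\omega(m)\,dm=\frac12-\frac1{4\ell^2}.$$
By (18) with $w=1$, we have $B(\ell)\le\pi/4$. Therefore
$$\frac\pi2\ell-B(0)-\int_0^1\psi\,dm\ \ge\ \Big(\frac\pi4-\frac12\Big)\ell+\Big(\frac\pi8+\frac{1-\log2}2\Big)\frac1\ell-\frac\pi4 .$$
The two coefficients exceed $0.285$ and $0.546$. By the inequality of arithmetic and geometric means, the first two terms sum to more than $2\sqrt{0.285\times0.546}>0.788>\pi/4$. This proves (21).

Combining (16), (19), (20) and (21) gives $W^0\le\frac\pi2W$. $\square$
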